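\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{openproblem}{Open problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\JB}{\mathrm{JB}}
\newcommand{\sph}{\Omega_n}
\newcommand{\Sym}{\mathfrak{S}_n}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{The Jarque--Bera statistic at every sample size:\\
stationary points, singularities and differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Lawford (2026) found the two extreme critical values of the
Jarque--Bera statistic $\JB_n$ on the residual sphere, and described its
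Gaussian null law explicitly for $n\le5$. We treat all critical values and all
sample sizes. First, we classify the stationary points of $\JB_n$ and compute
their Hessian spectra. This gives the local form of the density at every
critical value. At the origin, for $n\ge6$, the density is analytic from the
right unless $6$ divides $n$, in which case it contains an explicit multiple of
$x^{(n-5)/4}$. Second, the joint density of skewness and kurtosis is singular
on exactly $\binom{n-1}2$ arcs, and we give its leading singular term on each.
Third, we determine the holonomic rank of the joint density exactly: it is
$1,2,6,8,13,\dots$ for $n=4,5,6,7,8,\dots$, and grows like $19n^2/48$. The
density of $\JB_n$ satisfies a Fuchsian equation of order less than $2n^2/3$,
and its moments never satisfy a first-order recurrence.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $S_n$ and $K_n$ be the sample skewness and kurtosis of $n$ independent
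observations from a normal distribution. The statistic of \citet{JB} is
\[
\JB_n=\frac n6\Bigl\{S_n^2+\tfrac14(K_n-3)^2\Bigr\}.
\]
Write $f_n$ for its density and $h_n$ for the joint density of $(S_n,K_n)$.
We assume $n\ge4$ throughout.

\citet{Lawford} determined the range of $\JB_n$, whose upper end is
\[
J_n^+=\frac{n\{(n-2)^4+4(n-1)^2\}}{24(n-1)^2},
\]
and the behaviour of $f_n$ at that end. He also wrote $h_n$ as an
$(n-4)$-fold discriminant integral, which is algebraic for $n=4$ and elliptic
for $n=5$. The singularities of $f_n$ were classified there for $n\le4$, and
those of $h_n$ for $n\le5$. Two problems were left open. One is to classify
the singularities for general $n$. The other is to show that $f_n$ satisfies a
differential equation, find its order, and decide whether the corresponding
moment recurrence is ever of first order.

We extend these results to every $n$. All singular behaviour away from the
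zero set of $\JB_n$ comes from samples with at most three distinct values.
Such samples trace arcs in the skewness--kurtosis plane, and all these arcs
solve one differential equation, which involves neither $n$ nor the
multiplicities. That equation lets us count the stationary points on every arc
at once (Theorem~\ref{thm:stat}). The local forms of $h_n$ and $f_n$ follow
(Theorems~\ref{thm:joint} and~\ref{thm:JB}), which answers the first problem.
The complexified arcs then give the exact continuation of the sequence
``algebraic, elliptic, \dots'' in terms of holonomic rank
(Theorem~\ref{thm:rank}). They also settle the second problem, except that for
the order of the equation for $f_n$ we prove only an upper bound
(Theorem~\ref{thm:ode}).

Several ingredients have a long history. Reading the singularities of a
sampling density from stationary points on a sphere is the method of
\citet{Mul70}, applied to $S_n$ by \citet{Mul77}. The multiplicity patterns at
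which one power sum is extreme, given the lower ones, go back to
\citet{Ursell}, \citet{Arnold}, \citet{Givental} and \citet{Kostov}; for the
resulting images see \citet{MSW} and \citet{ABDR}. Cohomology of varieties of
polynomials with prescribed leading coefficients, decomposed under the
symmetric group, is used in number theory by \citet{Sawin}. \citet{MOT} derive
a differential equation for the density of an unstandardised sum of cubes of
normal variables. Earlier recurrences for $h_n$, moment bounds and work on the
case $n=4$ are reviewed by \citet{Lawford}.

Against this background, the support in Theorem~\ref{thm:joint}(i) is a
consequence of known ideas, and the bare existence of differential equations
follows from the general theory of periods. What we have not found elsewhere
is the classification of the stationary points, the explicit singular terms,
the dichotomy at the origin, the exact rank, the order bound and the exclusion
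of first-order recurrences.

\section{Three-valued samples and the stationary points of $\JB_n$}
\label{sec:stat}

For $v\in\R^n$ put $\av v=n^{-1}\sum v_i$, and multiply vectors
coordinatewise. The standardised sample is uniform on
$\sph=\{z:\av z=0,\ \av{z^2}=1\}$ \citep[Lemma~1]{Lawford}. For the inner
product $\av{vw}$ this is a unit sphere of dimension $n-2$, with area
$|\sph|=2\pi^{(n-1)/2}/\Gamma\{(n-1)/2\}$. Put
$\Phi=(S,K)=(\av{z^3},\av{z^4})$. At a point with $\Phi=(s,k)$ write
\[
\kappa=k-3,\qquad R(t)=t^2-st-1,\qquad D=\av{R(z)^2}=k-1-s^2 .
\]
The gradients on $\sph$ are
\begin{equation}\label{eq:grad}
\nabla S=3R(z),\qquad \nabla K=4(z^3-kz-s).
\end{equation}
Hence $d\Phi$ has rank $0$, $1$ or $2$ according as $z$ has two, three or more
distinct coordinates.

A standardised two-point law with weight $w$ on its lower value has $D=0$ and
skewness $\sigma(w)=(2w-1)\{w(1-w)\}^{-1/2}$, an increasing function of $w$.
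So the two-valued points of $\sph$ map to the $n-1$ \emph{vertices}
$(s_i,1+s_i^2)$, where $s_i=\sigma(i/n)$. For a standardised three-point law
we denote the nodes by $x_1<x_2<x_3$ and the weights by $w_1,w_2,w_3>0$, and
we put $e=x_1+x_2+x_3$. We use $\av\cdot$ also for expectation under such a
law.

\begin{lemma}\label{lem:arc}
\emph{(i)} The triple $(s,k,e)$ identifies the standardised three-point laws
homeomorphically with $\{D>0\}\subset\R^3$. The nodes are the zeros of
\begin{equation}\label{eq:P}
P(t)=t^3-et^2-(k-es)t-(s-e)=(t-e+s)R(t)-Dt .
\end{equation}
\emph{(ii)} The laws with given weights form an open arc of a unit circle. It
is parametrised by $s\in(\sigma(w_1),\sigma(w_1+w_2))$, and along it
\begin{equation}\label{eq:flow}
\frac{dk}{ds}=\frac43e,\qquad
\frac{de}{ds}=\frac{2k-3-3es+e^2}{3D}.
\end{equation}
\end{lemma}

\begin{proof}
(i) Since $R$ cannot vanish at three nodes, $D>0$. The monic cubic vanishing
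at the nodes is orthogonal to $1$ and $t$, which gives \eqref{eq:P}.

Conversely let $D>0$, and let $a<0<b$ be the zeros of $R$. Then
$P(a)>0>P(b)$, so $P$ has zeros $x_1<a<x_2<b<x_3$. The linear functional on
quartics with moments $1,0,1,s,k$ annihilates $P$ and $tP$. It is therefore a
combination of evaluations at the $x_r$. Applying it to $RP/(t-x_r)$ shows
that the coefficients are $w_r=D/\{R(x_r)P'(x_r)\}>0$.

(ii) The equations $\sum w_rx_r=0$ and $\sum w_rx_r^2=1$ define a unit circle,
on which $x_1<x_2<x_3$ is an arc. The vector $(R(x_r))_r$ is tangent to it.
Along this vector $s$ has derivative $3D>0$, so $dx_r/ds=R(x_r)/(3D)$. Now
\eqref{eq:flow} follows from $\av{t^3R}=eD$ and
$\sum x_r^2=e^2+2(k-es)$. The two ends of the arc have $x_2=x_3$ and
$x_1=x_2$.
\end{proof}

A \emph{composition} is a triple $\nu=(n_1,n_2,n_3)$ of positive integers with
sum $n$. It has weights $w_r=n_r/n$, and each law on its arc corresponds to
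$M_\nu=n!/(n_1!\,n_2!\,n_3!)$ points of $\sph$. The image of the arc is a
graph $C_\nu=\{k=k_\nu(s)\}$ joining vertex $n_1$ to vertex $n_1+n_2$.

Whether an arc passes through the Gaussian point $(0,3)$ is an arithmetic
question. The related question for quadrature rules with rational nodes is
studied by \citet{SU}; here only the weights are rational.

\begin{lemma}\label{lem:gauss}
The point $(0,3)$ lies on $C_\nu$ if and only if $\nu=(m,4m,m)$ for some $m$.
\end{lemma}

\begin{proof}
At $(0,3)$ we have $P(t)=t^3-et^2-3t+e$. The functions $1$, $t$ and
$(t^2-1)/\sqrt2$ form an orthonormal basis on the nodes, so
\[
1/w_r=1+x_r^2+\tfrac12(x_r^2-1)^2=\tfrac12(3+x_r^4).
\]
For $e=0$ the nodes are $0,\pm\sqrt3$ and the weights are
$\frac16,\frac23,\frac16$. We show that rational weights force $e=0$.

If the weights are rational, the real numbers $a=x_2x_3$, $b=x_1x_3$ and
$c=x_1x_2$ have rational fourth powers. The coefficients of $P$ give
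\[
a+b+c=-3,\qquad (1+a)(1+b)(1+c)=-2 .
\]
An irrational real $y$ with $y^4$ rational has minimal polynomial $Y^2-y^2$ or
$Y^4-y^4$, and so has trace zero. Taking traces, the rational members of
$a,b,c$ sum to $-3$. Thus either all three are rational, or, say, $c=-3$ and
$b=-a$ is irrational. In the latter case the product relation gives $a=0$, a
contradiction.

So $\alpha=1+a$ and $\beta=1+b$ are rational, with
$\alpha\beta(\alpha+\beta)=2$. Then $(X,Y)=(2/\alpha,1+2\beta/\alpha)$
satisfies $Y^2=X^3+1$. By a theorem of Euler \citep[see][]{Mordell}, every
rational point of this curve has $X\in\{-1,0,2\}$. Hence $a$, and by symmetry
$b$ and $c$, lie in $\{0,-3\}$. One of them is zero, so a node is zero and
$e=P(0)=0$.
\end{proof}

By \eqref{eq:flow}, along an arc $d\JB_n/ds=nG/9$, where $G=3s+\kappa e$. A
second use of \eqref{eq:flow} gives
\begin{equation}\label{eq:G}
3D\,\frac{dG}{ds}=L-3sG,\qquad L=2k^2+e^2(4D+\kappa).
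\end{equation}
Let
\[
\psi(t)=12t^3-15t^2+6t-1 .
\]
Its local maximum is $\psi(1/3)<0$, so it has a single real zero,
$\theta\approx0.7123$. By the rational root test $\theta$ is irrational.

At an end of an arc two nodes merge into a value $c$ of total weight $w$.
There $s=c-1/c$, $k=1+s^2$, $e=s+c$ and $c^2=(1-w)/w$, so
\begin{equation}\label{eq:end}
G=\kappa c+sk=\frac{2c^6-6c^4+3c^2-1}{c^3}=\frac{\psi(1-w)}{(wc)^3}.
\end{equation}
Thus $G$ has the sign of $w_1-\theta$ at the left end, and that of
$\theta-w_3$ at the right end. On the whole circle, $G$ is the restriction of
the binary quintic
\begin{equation}\label{eq:quintic}
3m_2m_3+(m_4-3m_2^2)(x_1+x_2+x_3),\qquad m_j=\textstyle\sum_r w_rx_r^j,
\end{equation}
defined on the plane $m_1=0$.

\begin{lemma}\label{lem:zeros}
Consider the arc with real weights $(w_1,w_2,w_3)$.
\begin{enumerate}
\item[(i)] If $\max(w_1,w_3)<\theta$, then $G$ has exactly one zero, and $L>0$
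there.
\item[(ii)] If $w_1>\theta$, then $G$ has no zero, or two simple zeros, or one
double zero, and $k<3$ at any zero. If $w_2\le w_3$ there is no zero. If
$w_2>w_3$, there are two simple zeros exactly when the discriminant of
\eqref{eq:quintic} is negative. In that case $L<0$ at the first and $L>0$ at
the second.
\end{enumerate}
The case $w_3>\theta$ is the mirror image of \emph{(ii)}.
\end{lemma}

\begin{proof}
For $s\ne0$ put
\[
N(s,k)=\frac{2k^2\kappa^2}{9s^2}+5k-7-4s^2 .
\]
Then $L-e^2N=2k^2(3s-\kappa e)G/(9s^2)$. By \eqref{eq:G}, on the part of an
arc where $s>0$ there is a positive analytic integrating factor $\mu$ with
\begin{equation}\label{eq:mu}
\frac{d(\mu G)}{ds}=\frac{\mu e^2N}{3D}.
\end{equation}

\emph{Arcs with a heavy lower node.} Let $s_0=\sigma(w_1)$, and suppose that
$s_0\ge(7/8)^{1/2}$. Then $w_1>2/3$, so
\[
e=(1-3w_2)(x_2-x_1)+(1-3w_3)(x_3-x_1)>0 .
\]
Hence $k$ increases along the arc. Being a positive linear function on a
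circle, $e$ is concave in arc length.

Let $t$ be a zero of $G$. At $t$ we have $15/8<k<3$ and
$e=3t/(3-k)>\frac83(7/8)^{1/2}>2.49$. At the left end,
$e=\frac12\{3s_0+(s_0^2+4)^{1/2}\}>2.49$. By concavity, $e>2.49$ on
$(s_0,t]$. On this interval we also have $15/8<k<3$ and $7/8<s^2<2$.

Suppose $N=0$ at a point of $(s_0,t]$. Then $4s^2>5k-7>0$, and so
\[
\frac{\partial N}{\partial k}=5-\frac{4k(3-k)(2k-3)}{9s^2}
>5-\frac{16}9\,k(3-k)\,\frac{2k-3}{5k-7}
\ge5-\frac{16}9\cdot\frac94\cdot\frac38=\frac72 .
\]
Using $N=0$ and then $k>1+s^2$,
\[
-\frac{\partial N}{\partial s}=16s-\frac{10k-14}s<6s+\frac4s<8\sqrt2 .
\]
The derivative of $N$ along the arc therefore exceeds
$\frac43(2.49)\frac72-8\sqrt2>0$. So $N$ has at most one zero in $(s_0,t]$,
and its derivative there is positive.

By \eqref{eq:mu} and Rolle's theorem, $G$ has at most two zeros in $(s_0,t]$,
counted with multiplicity. As $t$ was an arbitrary zero, the same holds on the
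whole arc. If moreover $L\le0$ at $t$, then $N<0$ on $(s_0,t)$, so $G>0$
there, and \eqref{eq:end} gives $w_1\ge\theta$.

\emph{All zeros with $L\le0$.} At such a zero $\kappa<0$ and $e\ne0$, so
$s\neq0$. Suppose $s>0$. Then $(s,k)$ belongs to
\[
\mathcal B=\{s>0,\ 1+s^2<k<3,\ N\le0\}.
\]
Conversely, by Lemma~\ref{lem:arc}(i), each point of $\mathcal B$ with
$e=3s/(3-k)$ is such a zero on a unique arc. The weight $w_1$ of that arc is
continuous on $\mathcal B$.

The set $\mathcal B$ is connected. Indeed, for $1<k<3$ the function $9s^2N$ is
a concave quadratic in $s^2$ that is positive at $0$. So $N\le0$ means
$s^2\ge T(k)$ for a continuous positive function $T$. Evaluating at $s^2=k-1$
shows that $T(k)<k-1$ exactly when $2k^3-6k^2+9k-9>0$, and this cubic is
increasing.

Define $w^\circ$ by $\sigma(w^\circ)=(7/8)^{1/2}$. When $w_1=w^\circ$, the
value of $G$ at the left end is $\{21(7/8)^{1/2}-9(39/8)^{1/2}\}/16<0$, so
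$w^\circ<\theta$. By the first part of the proof, $w_1$ omits
$[w^\circ,\theta)$ on $\mathcal B$. Since $N(1,2)=-1/9$, the points $(1,k)$
belong to $\mathcal B$ as $k\downarrow2$. Their nodes tend to the distinct
zeros of $(t-2)(t^2-t-1)$, and their laws tend to the two-point law of
skewness $1$. Hence $\sigma(w_1)\to1>\sigma(w^\circ)$. By connectedness,
$w_1\ge\theta$ throughout $\mathcal B$. Symmetrically, a zero with $L\le0$ and
$s<0$ has $w_3\ge\theta$.

\emph{Conclusion.} In case (i), $G$ passes from negative to positive values
and has positive derivative at every zero. So it has exactly one zero.

In case (ii), $G$ is positive at both ends, so its zeros have total
multiplicity $0$ or $2$. The inward tangent at the left end is
$(0,-w_3,w_2)$. If $w_2\le w_3$, the concave function $e$ is therefore
non-increasing. At any zero we would then have
$dG/ds=3+\frac43e^2+\kappa\,de/ds>0$, which is impossible for the first zero.

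Finally let $w_2>w_3$. Modulo sign, the circle consists of three arcs, with
weights $(w_1,w_2,w_3)$, $(w_1,w_3,w_2)$ and $(w_2,w_1,w_3)$. Their ends are
not zeros. The second arc carries no zero, and the third carries one simple
zero. So the first carries two simple zeros exactly when the quintic has three
simple real roots and a conjugate pair. This is the condition of negative
discriminant.
\end{proof}

\begin{theorem}[Stationary points]\label{thm:stat}
The stationary points of $\JB_n$ on $\sph$ at which $\JB_n>0$ are exactly the
following.
\begin{enumerate}
\item[(i)] The $2^n-2$ two-valued points. A value shared by $nw$ coordinates
contributes the non-zero Hessian eigenvalue
\[
\frac{n\,\psi(1-w)}{3w^2(1-w)^2},\qquad\text{with multiplicity }nw-1 .
\]
\item[(ii)] For each composition $\nu$ not of the form $(m,4m,m)$, and each
zero of $G$ on its arc, the corresponding $M_\nu$ points. There is exactly one
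zero if $\max(n_1,n_3)<\theta n$. Otherwise there are none or two, counted
with multiplicity, as in Lemma~\ref{lem:zeros}(ii). At these points
$\kappa\neq0$, and the Hessian eigenvalues are
\[
\frac{nL}3\quad\text{once},\qquad
\frac{n\kappa P'(x_r)}3\quad\text{with multiplicity }n_r-1\quad(r=1,2,3).
\]
\end{enumerate}
In \emph{(ii)} the number of negative eigenvalues is $n_2-1$ if $k>3$, and
$n_1+n_3-2+\mathbf 1\{L<0\}$ if $k<3$. The Hessian is degenerate only at a
double zero of $G$. It then has corank one, and the third derivative along the
arc is non-zero.
\end{theorem}

\begin{proof}
By \eqref{eq:grad}, $\nabla\JB_n=\frac n3q(z)$, where
\[
q(t)=\kappa t^3+3st^2-(\kappa k+3s^2)t-sk .
\]
If $\JB_n>0$ then $q\not\equiv0$, so a stationary point has at most three
distinct coordinates. The Lagrange multiplier rule gives its Hessian as
\begin{equation}\label{eq:hess}
v\longmapsto\frac n3\av{q'(z)v^2}+\frac n3\,dS(v)^2+\frac n{12}\,dK(v)^2 .
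\end{equation}
Call $v$ \emph{internal} if it sums to zero on each group of equal coordinates
of $z$. Both $dS$ and $dK$ vanish on internal vectors. Those supported on the
group with value $c$ are therefore eigenvectors of \eqref{eq:hess}, with
eigenvalue $nq'(c)/3$.

A two-valued point is stationary, and all its tangent vectors are internal.
There $q(t)=R(t)(\kappa t+sk)$, so $q'(c)=(c+1/c)(\kappa c+sk)$. Now (i)
follows from \eqref{eq:end}.

At a three-valued point the gradient is constant on groups, and so is tangent
to the arc. The point is therefore stationary if and only if $G=0$. If also
$\kappa=0$, then $(s,k)=(0,3)$. By Lemmas~\ref{lem:gauss}
and~\ref{lem:zeros}, this happens only at the unique zero for
$\nu=(m,4m,m)$. Otherwise $q=\kappa P$, which gives the internal eigenvalues.
The signs of $P'(x_r)$ are $+,-,+$. The remaining eigenvector is tangent to
the arc. Since $|\nabla S|^2=9D$, its eigenvalue is
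$9D\cdot(n/9)\,dG/ds=nL/3$.
\end{proof}

\begin{corollary}[Second critical value]\label{cor:second}
The largest critical value of $\JB_n$ below $J_n^+$ is
\[
J_n^\circ=\frac{n\{(n-4)^4+16(n-2)^2\}}{96(n-2)^2}.
\]
The stationary points at this level are the two-valued points with groups of
sizes $2$ and $n-2$.
\end{corollary}

\begin{proof}
At vertex $i$ we have $24\,\JB_n/n=s_i^4+4$. Also
$s_2^2=n/2-3+2/(n-2)$, which gives the value $J_n^\circ$, and $|s_i|<|s_2|$
for $2<i<n-2$.

In case (i) of Lemma~\ref{lem:zeros}, the stationary point is the strict
minimum of $\JB_n$ on its closed arc. Its value is thus below $J_n^\circ$ if
the arc has an end with $2\le i\le n-2$. The only other arc has
$\nu=(1,n-2,1)$. Its stationary point has $(s,k)=(0,n/2)$, and
$(n/2-3)^2<s_2^4+4$.

In case (ii), a zero requires $3\le n_2+n_3<(1-\theta)n$. So $n\ge11$ and
$s_2^2>2$. Since $s^2<k-1$ and $k<3$ at the zero, we obtain
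$24\,\JB_n/n<(k-1)^2+4<8<s_2^4+4$.
\end{proof}

\begin{remark}
For $n=4$, Theorem~\ref{thm:stat} gives the $14+36=50$ stationary points of
\citet[Proposition~5]{Lawford}. For $w=(n-1)/n$ it gives the Hessian in his
Proposition~2. The pairs of zeros in Lemma~\ref{lem:zeros}(ii) are absent for
$n\le10$, but they do occur later. For $\nu=(15,5,1)$ and
$x=(-61,149,170)$ one has $m_1=0$, $m_2=9320$, $m_3=859430$ and
$m_4=167015220$. Then \eqref{eq:quintic} equals $-111908040$, although $G$ is
positive at both ends of the arc.
\end{remark}

\section{The joint law for every $n$}\label{sec:joint}

Write $t_\pm=\max(\pm t,0)$. For integers $d\ge1$ and $0\le\iota\le d$ put
\[
\Theta_{d,\iota}(t)=
\begin{cases}
(-1)^{\iota/2}\,t_+^{d/2-1}, & \iota\text{ even},\\
(-1)^{(d-\iota)/2}\,t_-^{d/2-1}, & \iota\text{ odd},\ d\text{ odd},\\
(-1)^{(\iota+1)/2}\,\pi^{-1}t^{d/2-1}\log|t|, & \iota\text{ odd},\ d\text{ even},
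\end{cases}
\]
where a power of $t_\pm$ is read as zero wherever $t_\pm=0$. We use the
following form of a classical local result \citep[cf.][]{Mul70}.

\begin{lemma}\label{lem:local}
Let a smooth function $F$ on $\R^d$ have a nondegenerate critical point, with
value $0$, index $\iota$ and absolute Hessian determinant $\Lambda$. Let
$\varrho$ be a smooth density supported near this point, with value
$\varrho_0$ there. Up to a smooth function, the image of $\varrho$ under $F$
has density $a(t)\Theta_{d,\iota}(t)$, where $a$ is smooth and
\[
a(0)=\frac{(2\pi)^{d/2}\varrho_0}{\Gamma(d/2)\,\Lambda^{1/2}}.
\]
The same holds with smooth dependence on parameters.
\end{lemma}

\begin{proof}
For $\lambda\ne0$ the Fourier transform of $\Theta_{d,\iota}$ is
$\Gamma(d/2)|\lambda|^{-d/2}\exp\{\mathrm i\pi(d-2\iota)\sgn(\lambda)/4\}$.
Multiplication by $t^j$ multiplies this by a non-zero constant times
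$\lambda^{-j}$. By stationary phase with parameters
\citep[Theorem~7.7.6]{Hor}, $\int\exp(\mathrm i\lambda F)\varrho$ equals the
same transform times an asymptotic series in $1/\lambda$ with constant term
$a(0)$. By Borel's lemma we can choose $a$ to match the whole series. The
remainder has a rapidly decreasing transform and so is smooth.
\end{proof}

Let $\mathcal C_n$ be the union of the closures of the arcs $C_\nu$. It is a
drawing of the complete graph on the $n-1$ vertices.

\begin{theorem}[Singularities of the joint density]\label{thm:joint}
\leavevmode
\begin{enumerate}
\item[(i)] The support of $h_n$ is the closed region bounded above by
$C_{(1,n-2,1)}$ and below by the arcs $C_{(i,1,n-i-1)}$, $1\le i\le n-2$.
\item[(ii)] Near any point other than a vertex, $h_n$ differs by a smooth
function from
\begin{equation}\label{eq:hsing}
\sum_\nu a_\nu(s,k)\,\Theta_{n-3,\,n_2-1}\{k-k_\nu(s)\}.
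\end{equation}
The sum runs over the arcs through the point. Each $a_\nu$ is smooth, and on
$C_\nu$
\begin{equation}\label{eq:amp}
a_\nu=\frac{(n-3)M_\nu}{12\pi D^{1/2}\prod_{r=1}^3|2P'(x_r)|^{(n_r-1)/2}}.
\end{equation}
\item[(iii)] The density $h_n$ is real analytic off $\mathcal C_n$, and is not
$C^\infty$ in any neighbourhood of a point of $\mathcal C_n$. Distinct open
arcs meet only transversally.
\end{enumerate}
\end{theorem}

\begin{proof}
Away from the two-valued points, the level set $\{S=s\}$ is a manifold of
dimension $n-3$. The critical points of $K$ on it are its three-valued points.
At such a point the tangent space consists of the internal vectors, and the
Lagrangian has gradient $4P(z)$. So the Hessian has eigenvalues $4P'(x_r)$
with multiplicities $n_r-1$, and its index is $n_2-1$.

(i) Let $s\in(s_1,s_{n-1})$ differ from every $s_i$. On each component of
$\{S=s\}$, the maximum of $K$ has $n_2=n-2$ and the minimum has $n_2=1$.
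Exactly one arc of each kind lies over $s$. So every component maps onto the
interval between these two arcs. Now take closures.

(ii) By the coarea formula, $h_n(s,\cdot)$ is the image under $K$ of the
density $1/(3D^{1/2}|\sph|)$ on $\{S=s\}$. Use a partition of unity, and apply
Lemma~\ref{lem:local} with parameter $s$ at each of the $M_\nu$ critical
points. The constant simplifies to \eqref{eq:amp}.

(iii) Off $\mathcal C_n$ the map $\Phi$ is a proper real analytic submersion,
so $h_n$ is analytic. By Lemma~\ref{lem:arc}, a point and a slope determine
the weights. Hence distinct arcs are never tangent, and the points on exactly
one arc are dense in $\mathcal C_n$. At these points \eqref{eq:hsing} has a
single non-zero term, which is not smooth.
\end{proof}

For $\nu=(1,2,1)$ and $s=0$, the singular term is $(2\pi)^{-1}(2-k)^{-1/2}$,
in agreement with \citet[Theorem~4]{Lawford}. For $n=5$ the graph is a
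quadrilateral with its diagonals. The four sides carry jumps and the two
diagonals carry logarithms, as in his Theorem~5.

It remains to treat the vertices. At an inner vertex the density has a product
form. At an outer one, its profile is the skewness density of a sample with
one observation fewer.

\begin{proposition}[Vertices]\label{prop:vertex}
Let $a<b$ be the two sample values at vertex $i$, and put $g=b-a$.
\begin{enumerate}
\item[(i)] Let $2\le i\le n-2$. Put $A=D/(2g^2)-(s-s_i)/(3g)$ and
$B=D/g^2-A$. As $A,B\downarrow0$ with $A/B$ in a compact subset of
$(0,\infty)$,
\[
h_n\sim\binom ni
\frac{\Gamma\{(n-1)/2\}\,A^{(i-3)/2}B^{(n-i-3)/2}}
{6\pi^{1/2}g^3\,\Gamma\{(i-1)/2\}\,\Gamma\{(n-i-1)/2\}}.
\]
\item[(ii)] Let $i=n-1$. Put $A=D/g^2$ and
\[
y=\Bigl(\frac{n-1}n\Bigr)^{1/2}
\frac{(2a+b)(s-s_i)-\frac34(k-1-s_i^2)}{gA^{3/2}}.
\]
Let $\phi_{n-1}$ be the density of $S_{n-1}$. As $(s,k)$ tends to the vertex
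with $y$ fixed and not a critical value of $S_{n-1}$,
\[
A^{(7-n)/2}h_n\longrightarrow
\frac{\{n(n-1)\}^{1/2}\,\Gamma\{(n-1)/2\}}{4\pi^{1/2}g^2\,\Gamma\{(n-2)/2\}}
\,\phi_{n-1}(y).
\]
The case $i=1$ is symmetric.
\end{enumerate}
\end{proposition}

\begin{proof}
The vertex has $\binom ni$ preimages. Near one of them, $z^0$, take $z$
proportional to $z^0+\xi+\eta$, where $\xi$ and $\eta$ are internal vectors on
the lower and upper groups. Put $A_0=\av{\xi^2}$ and $B_0=\av{\eta^2}$. Up to
terms of third order,
\[
S-s_i=\tfrac32g(B_0-A_0),\qquad D=g^2(A_0+B_0).
\]
If $i=n-1$, then $\eta=0$, and up to terms of fourth order
\[
(2a+b)(S-s_i)-\tfrac34(K-1-s_i^2)=g\av{\xi^3}.
\]
Scale $(\xi,\eta)$ by $\varepsilon\downarrow0$. In case (i),
$(A,B)/\varepsilon^2$ converges smoothly to $(A_0,B_0)$. In case (ii),
$(A/\varepsilon^2,y)$ converges smoothly, away from $\xi=0$, to $A_0$ and the
sample skewness of the $n-1$ entries of $\xi$.

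The limits are submersions over the stated values, and the expansion of $D$
keeps the rescaled fibres in a compact set. So the image densities converge.
Under Lebesgue measure on $\R^d$, the squared norm has density
$\pi^{d/2}t^{d/2-1}/\Gamma(d/2)$, and given the norm the direction is uniform.
The constants now follow from $|\partial(A,B)/\partial(s,k)|=1/(3g^3)$ in (i),
and from
$|\partial(A,y)/\partial(s,k)|\sim\{(n-1)/n\}^{1/2}/(2g^2A^{3/2})$ in (ii).
\end{proof}

\section{The density of $\JB_n$}\label{sec:JB}

For a stationary point $z$ in Theorem~\ref{thm:stat}, let $\iota$ be the
number of negative Hessian eigenvalues. Let $\Lambda$ be the absolute value of
the product of the non-zero ones.

\begin{theorem}[Singularities of the density]\label{thm:JB}
The density $f_n$ is real analytic away from the critical values of $\JB_n$.
\begin{enumerate}
\item[(i)] Let $c>0$ be a critical value and put $t=x-c$. Near $c$, $f_n(x)$
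is a smooth function plus one term for each stationary point at level $c$. A
nondegenerate point contributes $a(t)\Theta_{n-2,\iota}(t)$, with $a$ smooth
and
\[
a(0)=\frac{2^{(n-4)/2}\,\Gamma\{(n-1)/2\}}
{(\pi\Lambda)^{1/2}\,\Gamma\{(n-2)/2\}}.
\]
A degenerate point contributes $c_\pm|t|^{\beta-1}\{1+o(1)\}$ as $t\to0\pm$.
Here $\beta=(3n-7)/6$ and
\[
c_\pm=\frac{(2\pi)^{(n-3)/2}\,\Gamma(\frac13)\,\Gamma(1-\beta)}
{\sqrt3\,\pi\,|\sph|\,\Lambda^{1/2}|\gamma|^{1/3}}
\cos\Bigl\{\frac{\pi(n-3-2\iota)}4\mp\frac{\pi(1-\beta)}2\Bigr\}\neq0,
\]
where $\gamma$ is the cubic Taylor coefficient of $\JB_n$ in arc length along
the arc.
\item[(ii)] In particular, $f_n$ is analytic on $(J_n^\circ,J_n^+)$ and is not
smooth at $J_n^\circ$.
\item[(iii)] If $n>6$ is not divisible by $6$, then $f_n|_{x>0}$ extends
analytically across $0$, with $f_n(0+)=12\pi h_n(0,3)/n>0$.
\item[(iv)] If $n=6m$, then as $x\downarrow0$,
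\[
f_n(x)=\varphi(x)+b_n\,x^{(n-5)/4}\{1+o(1)\},
\]
where $\varphi$ is smooth up to $0$ and
\[
b_n=(-1)^{m-1}\Bigl(\frac3\pi\Bigr)^{1/2}
\frac{(6m)!}{432^m\,(m!)^2\,(4m)!}\,
\frac{\Gamma\{(n+1)/4\}}{\Gamma\{(n-1)/4\}}
\Bigl(\frac4m\Bigr)^{(n-1)/4}.
\]
For $n=6$ one has $f_6(x)\sim b_6x^{1/4}$, with $b_6\approx0.389$.
\end{enumerate}
\end{theorem}

\begin{proof}
Analyticity follows as in Theorem~\ref{thm:joint}(iii).

(i) For nondegenerate points use Lemma~\ref{lem:local}. At a degenerate point,
the gradient is tangent to the arc all along the arc, and the normal Hessian
is nondegenerate. The Morse lemma with a parameter therefore splits $\JB_n-c$
into a nondegenerate quadratic form in $n-3$ variables and a function
$\gamma y^3+O(y^4)$ of arc length.

The local Fourier transform has a full asymptotic expansion in powers
$|\lambda|^{-\beta-j/3}$, $j\ge0$. Its leading term is the Gaussian factor of
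Lemma~\ref{lem:local} multiplied by
$\int\exp(\mathrm i\lambda\gamma y^3)\,dy
=\Gamma(\frac13)/(\sqrt3\,|\lambda\gamma|^{1/3})$. Termwise inversion gives
$c_\pm$. The argument of the cosine is $\pi/12$ times an integer prime to $3$,
so $c_\pm\ne0$.

(ii) By Corollary~\ref{cor:second}, the stationary points at level $J_n^\circ$
are nondegenerate and have the same index. Their terms cannot cancel.

(iii) Polar coordinates give \citep[Proposition~6]{Lawford}
\begin{equation}\label{eq:polar}
f_n(x)=\frac6n\int_0^{2\pi}h_n(r\cos u,\,3+2r\sin u)\,du,\qquad r^2=6x/n .
\end{equation}
For $n\ge6$ the value $(0,3)$ is attained \citep[Theorem~1]{Lawford}, and it
is not a vertex. If $6\nmid n$, it is a regular value by
Lemma~\ref{lem:gauss}. Then $h_n$ is analytic and positive near it, and
\eqref{eq:polar} is an even analytic function of $r$.

(iv) By Lemma~\ref{lem:gauss}, the only arc through $(0,3)$ has
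$\nu=(m,4m,m)$. There $P(t)=t^3-3t$, $D=2$ and $k_\nu(s)=3+O(s^2)$. The
singular term \eqref{eq:hsing} is
\[
(-1)^{m-1}a_\nu\,\{k_\nu(s)-k\}_+^{(n-5)/2},\qquad
a_\nu(0,3)=\frac{\sqrt3\,(n-3)M_\nu}{\pi\,432^m}.
\]
Insert this in \eqref{eq:polar}, and use
$\int_0^\pi(\sin u)^{(n-5)/2}du=\pi^{1/2}\Gamma\{(n-3)/4\}/\Gamma\{(n-1)/4\}$
to obtain $b_n$. The smooth part of $h_n$ contributes an even smooth function
of $r$, which is a smooth function of $x$. For $n=6$ the arc is the upper
boundary of the support. The smooth part then vanishes above the arc, and so
vanishes to infinite order at $(0,3)$.
\end{proof}

\section{Differential equations}\label{sec:ode}

The \emph{holonomic rank} $\rho_n$ of $h_n$ is the dimension, over the field
$\C(s,k)$, of the space spanned by all partial derivatives of $h_n$. Here
$h_n$ is regarded as one function on all components of
$\R^2\setminus\mathcal C_n$. Thus $\rho_n$ is the size of the first-order
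system with rational coefficients that $h_n$ generates.

We now allow $z\in\C^n$. Put $p_j=\sum z_i^j$, and extend $\Phi$ to the
quadric $\{p_1=0,\,p_2=n\}$. Let $V$ be a smooth fibre. Up to a constant,
$h_n$ is the integral over the real points of $V$ of the form
$\omega=dz/(dp_1\wedge\dots\wedge dp_4)$. The symmetric group $\Sym$ acts on
$\omega$ by the sign character. We take homology with complex coefficients,
write $H^-$ for its sign-isotypic part, and put $\mathcal H=H^-_{n-4}(V)$.

We use Picard--Lefschetz theory \citep{AGV} and the fact that the
Gauss--Manin connection of an algebraic family has rational coefficients and
regular singularities \citep{Deligne}. We also use the Lefschetz hyperplane
theorem. It implies that a smooth projective complete intersection, or the
complement in it of a transversal hyperplane, can have sign-isotypic homology
only in its middle degree.

Suppose that the power sums of degrees $1,\dots,j$, taken with positive
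weights, vanish at a non-zero complex vector. By the Vandermonde determinant,
\begin{equation}\label{eq:vdm}
\text{the vector has at least $j+1$ distinct non-zero coordinates}
\end{equation}
\citep[cf.][]{CSS}. Consequently, for $j\le4$, the varieties
\[
Z_j=\{p_1=\dots=p_j=0\}\subset\mathbb P^{n-1},\qquad
F_j=\{p_1=\dots=p_{j-1}=0,\ p_j=1\}\subset\C^n
\]
are smooth. Moreover, the closure of every fibre of $(p_1,\dots,p_j)$ meets
the hyperplane at infinity transversally in $Z_j$. These maps are therefore
locally trivial near infinity, and are fibre bundles off their critical
values. In particular $\mathcal H\cong H^-_{n-4}(F_4)$.

Let $\epsilon_j$ equal $1$ if $n\equiv0\pmod j$, $-1$ if $n\equiv1\pmod j$,
and $0$ otherwise. Put
\[
I_2=\frac{1-\epsilon_2}2,\qquad I_3=\frac{n-2+2\epsilon_3}3,\qquad
I_4=\frac14\Bigl\{\binom{n-2}2
+\epsilon_2\Bigl(\Bigl\lfloor\frac n2\Bigr\rfloor-1\Bigr)-2\epsilon_4\Bigr\}.
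\]

\begin{lemma}\label{lem:trace}
One has $\dim\mathcal H=\binom{n-2}2$ and
$\dim H^-_{n-5}(Z_4)=I_4-I_3+I_2$. The trace of $z\mapsto-z$ on
$H^-_{n-4}(F_4)$ has absolute value $\lfloor n/2\rfloor-1$.
\end{lemma}

\begin{proof}
Let $\zeta$ be a root of unity of order $d$, with $j=qd$. Let $\tau\in\Sym$
have $l$ cycles of length divisible by $d$. A vector fixed by $\zeta\tau$ has
one free coordinate on each such cycle, and vanishes elsewhere. The fixed set
in $F_j$ is thus a complete intersection of degrees $d,2d,\dots,qd$ in $\C^l$.
By \eqref{eq:vdm} it is smooth and transversal at infinity. The Chern class
formula gives its Euler characteristic as
\[
[u^{l-q}]\,(1+u)^l\prod_{a=1}^q\frac{ad}{1+adu}
=\sum_{a=0}^q(-1)^a\binom qa(1-ad)^l,
\]
where $[u^r]$ extracts a coefficient. By the exponential formula, the average
of $\sgn(\tau)y^l$ over $\Sym$ is $(-1)^n[u^n](1-u)(1-u^d)^{(y-1)/d}$.

The Lefschetz number of an automorphism of finite order is the Euler
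characteristic of its fixed set. Combining these facts, the trace of $\zeta$
on $H^-_{n-j}(F_j)$ is
\[
(-1)^{j+q}\,[u^{n-j}]\,\frac{1-u}{(1-u^d)^q}.
\]
Taking $j=4$ and $d=1,2$ gives the first and last assertions.

Averaging over the $j$th roots of unity shows that their invariants in
$H^-_{n-j}(F_j)$ have dimension $I_j$, for $j=2,3,4$. The quotient of $F_j$ by
these roots is $Z_{j-1}\setminus Z_j$. Additivity of the Euler characteristic
gives $\dim H^-(Z_{j-1})+\dim H^-(Z_j)=I_j$. Finally $H^-(Z_1)=0$, since $Z_1$
is a projective space.
\end{proof}

Let $O_\nu$ be the complex conic $\sum w_rx_r=0$, $\sum w_rx_r^2=1$. The set
$\Delta\subset\C^2$ of critical values of $\Phi$ is the union of the
irreducible curves $\Phi(O_\nu)$, over unordered $\nu$. As in the real case, a
point and a slope determine the nodes and weights. So a generic point of
$\Delta$ carries a single $\Sym$-orbit of critical points, at which $K$ is
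nondegenerate on $\{S=s\}$.

The stabiliser of such a point acts on its vanishing cycle by the determinant
on the internal vectors, that is, by the sign character. The vanishing cycles
of the orbit therefore contribute one class $\delta\in\mathcal H$, their
signed sum. We call $\delta$ a \emph{vanishing class}. The period
$\int_\delta\omega$ is asymptotic to a non-zero multiple of
$\{k-k_\nu(s)\}^{(n-5)/2}$, so it is not identically zero.

\begin{lemma}\label{lem:gen}
Let a subspace of $\mathcal H$ be invariant under
$\pi_1(\C^2\setminus\Delta)$ and contain a vanishing class from each component
of $\Delta$. Then it is all of $\mathcal H$.
\end{lemma}

\begin{proof}
The generic points of an irreducible curve form a connected set. So the
vanishing classes of one component form a single monodromy orbit up to sign,
and the subspace contains every vanishing class. For generic $s$, the variety
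$Y=\{S=s\}$ is obtained from $V$, up to homotopy, by attaching cells along
vanishing cycles. Since $Y$ has dimension $n-3$, we have $H^-_{n-4}(Y)=0$. So
the vanishing classes span $\mathcal H$.
\end{proof}

We need one further published result, the extension of Griffiths' residue
theorem to complete intersections \citep{Terasoma,Konno,Dimca}. Let forms
$g_j$ in $N$ variables define a smooth complete intersection
$Z\subset\mathbb P^{N-1}$. Its \emph{Jacobian ring} is the quotient of
$\C[z,y]$ by all the partial derivatives of $\sum y_jg_j(z)$. To an element
$A(z)y^m$ with $\deg A+N=\sum(m_j+1)\deg g_j$, assign the residue on $Z$ of
$m!\,A\,\Omega/\prod g_j^{m_j+1}$, where $\Omega$ is the standard homogeneous
top form on $\mathbb P^{N-1}$. This residue lies in step $\dim Z-|m|$ of the
Hodge filtration of primitive cohomology. The assignment identifies the part
of the ring spanned by such elements with $|m|=q$ with the graded piece of
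index $\dim Z-q$.

\begin{theorem}[Holonomic rank]\label{thm:rank}
Let $N_n$ be the number of solutions of $2m_2+3m_3+4m_4=n-10$ in non-negative
integers. Then
\[
\rho_n=\binom{n-2}2-I_4+I_3-I_2+N_n=\frac{19}{48}\,n^2+O(n).
\]
\end{theorem}

\begin{proof}
\emph{The real cycles generate $\mathcal H$.} Cross a generic point of a real
arc vertically. Transport the real cycle from one side to the other through
the upper half of the $k$-plane. The family is trivial outside small balls
around the critical points. So the transported cycle differs from the real
cycle on the second side by a multiple of the vanishing class.

Suppose this multiple were zero. By reflection, $h_n(s,\cdot)$ would extend to
a single-valued holomorphic function on a punctured disc. By regularity it
would have at most a pole, and by integrability no singularity at all. This
contradicts Theorem~\ref{thm:joint}(ii). Every component of $\Delta$ contains
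a real arc, so by Lemma~\ref{lem:gen} the real cycles and their continuations
span $\mathcal H$.

A differential operator with rational coefficients thus annihilates $h_n$ if
and only if it annihilates every period of $\omega$. The period pairing is
perfect, so
\[
\rho_n=\dim\mathcal H-\dim\mathcal K,
\]
where $\mathcal K$ is the space of classes over which the period of $\omega$
vanishes identically.

\emph{The classes in $\mathcal K$ come from infinity.} The space $\mathcal K$
is monodromy invariant. The monodromy associated with a vanishing class
$\delta$ adds to $\chi\in\mathcal H$ a non-zero multiple of
$(\chi\cdot\delta)\,\delta$. Since $\delta\notin\mathcal K$, every
$\chi\in\mathcal K$ is orthogonal to every vanishing class. Hence
$\mathcal K$ lies in the radical of the intersection form.

Let $\overline V$ be the projective closure of $V$. The Gysin sequence gives
\[
0\to H^-_{n-5}(Z_4)\to\mathcal H\to H^-_{n-4}(\overline V)\to0,
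\]
where the first map takes tubes around $Z_4$. The form on the last term is
nondegenerate by Poincar\'e duality. So the radical is the space of tubes.

\emph{Periods over tubes.} Work in the hyperplane $p_1=0$, of dimension $n-1$,
and consider the fibre $(p_2,p_3,p_4)=c$. For small $c$, the period over the
tube of a cycle $\chi$ in $Z_4$ is a constant multiple of
\[
\int_{T_\chi}\frac{dz}{\prod_{j=2}^4(p_j-c_j)}
=\sum_mc^m\int_{T_\chi}\frac{dz}{\prod_{j=2}^4p_j^{m_j+1}}.
\]
Here $T_\chi$ is obtained by taking the circle bundle over $\chi$ in the cone
over $Z_4$, and then the torus $|p_2|=|p_3|=|p_4|=\varepsilon$ around it.

Rotating $z$ shows that a term vanishes unless $2m_2+3m_3+4m_4=n-10$. The
period is thus a polynomial, and by homogeneity the formula holds for all $c$.
Up to a constant, its coefficients are the integrals over $\chi$ of the
residues assigned above to the $N_n$ monomials $y^m$.

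On the hyperplane, every partial derivative of $y_2p_2+y_3p_3+y_4p_4$ vanishes
at $z=0$. Setting $z=0$ therefore maps the Jacobian ring onto
$\C[y_2,y_3,y_4]$, so the monomials $y^m$ are linearly independent in it.
Their residues are independent in the graded pieces of the Hodge filtration,
and hence in cohomology. They also transform by the sign character.

So the tube periods span exactly the $N_n$ monomials $c^m$. These remain
independent when $c_2=n$, because $(m_3,m_4)$ determines $m_2$. Thus
$\dim\mathcal K=\dim H^-_{n-5}(Z_4)-N_n$, and Lemma~\ref{lem:trace} gives the
formula. Finally, $I_4=n^2/8+O(n)$ and $N_n=n^2/48+O(n)$.
\end{proof}

The values $\rho_4=1$ and $\rho_5=2$ correspond to the algebraic and elliptic
laws of \citet{Lawford}. Table~\ref{tab:rank} continues the sequence. The
Lauricella system for his innermost integral has rank $n-2$, whereas the rank
of the full integral grows quadratically.

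\begin{table}[ht]
\centering
\caption{Exact holonomic rank of $h_n$, and the bound on the order of the
equation for $f_n$.}\label{tab:rank}
\begin{tabular}{lrrrrrrrrr}
\toprule
$n$ & 4 & 5 & 6 & 7 & 8 & 9 & 10 & 11 & 12\\
\midrule
$\rho_n$ & 1 & 2 & 6 & 8 & 13 & 18 & 23 & 30 & 38\\
Bound \eqref{eq:order} & 5 & 9 & 15 & 22 & 31 & 40 & 52 & 64 & 78\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[Equation for the density]\label{thm:ode}
Away from the critical values, $f_n$ satisfies a single non-trivial Fuchsian
equation with polynomial coefficients, of order at most
\begin{equation}\label{eq:order}
\Bigl\lfloor\frac{2(n-1)(n-2)}3\Bigr\rfloor+\Bigl\lfloor\frac n2\Bigr\rfloor-1 .
\end{equation}
The moments $\mu_r=\mathrm E\,\JB_n^r$ satisfy a homogeneous linear recurrence
with polynomial coefficients. They satisfy no such recurrence of first order,
even for large $r$ only.
\end{theorem}

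\begin{proof}
For generic $x\in\C$ let $E\cong\C^*$ be the conic
$s^2+\frac14(k-3)^2=6x/n$, and put $X=\Phi^{-1}(E)$. Between critical values,
$f_n(x)$ is a period on $X$ of the volume form of the quadric divided by
$d\JB_n$. This form transforms by the sign character and is an eigenvector of
$z\mapsto-z$. It suffices to bound the dimensions of the two eigenspaces of
this involution on $H^-_{n-3}(X)$.

\emph{Critical points of $X\to E$.} At the two points at infinity of $O_\nu$
we have $m_1=m_2=0$, in the notation of \eqref{eq:quintic}. There $m_3\ne0$ by
\eqref{eq:vdm}, and $m_4=em_3$. These points are not real. So the real linear
form $e$ vanishes at them only if it vanishes on the whole plane $m_1=0$, that
is, only if the weights are equal. In that case $K=3/2$ on $O_\nu$.

Thus $\JB_n$ has degree $16$ on $O_\nu$, or $12$ for equal weights. The number
of $\Sym$-orbits of critical points of type $\nu$ is then $16$, $8$ or $2$,
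according as $\nu$ has three, two or one distinct parts. These types account
for $6$, $3$ and $1$ of the $\binom{n-1}2$ compositions, and the last occurs
at most once. So there are $2r_n$ orbits in all, where
$r_n=\lfloor\frac43\binom{n-1}2\rfloor$. The same calculation shows that
$\Delta$ meets the line at infinity only in the directions of the two axes,
which the closure of $E$ avoids.

\emph{Homology of $X$.} Let $X_0$ be the part of $X$ over a small loop around
a puncture of $E$. By the Wang sequence, $H^-(X_0)$ lies in degrees $n-4$ and
$n-3$, with equal dimensions, and $\mathcal H$ maps onto $H^-_{n-4}(X_0)$. Up
to homotopy, $X$ is obtained from $X_0$ by attaching one $(n-3)$-cell for each
critical point. Each orbit of cells contributes one dimension to the sign
part. Hence
\[
\dim H^-_{n-3}(X)-\dim H^-_{n-4}(X)=2r_n,
\]
and $\mathcal H$ maps onto $H^-_{n-4}(X)$.

The kernel of this last map is invariant under $\pi_1(E\setminus\Delta)$. It
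contains a vanishing class from every component of $\Delta$. The closure of
$E$ is a smooth conic transversal to the union of $\Delta$ and the line at
infinity. For such a conic, $\pi_1(E\setminus\Delta)$ maps onto
$\pi_1(\C^2\setminus\Delta)$. This is the Zariski--Lefschetz theorem
\citep{GM}, applied to the Veronese embedding. By Lemma~\ref{lem:gen},
$H^-_{n-4}(X)=0$, and so $\dim H^-_{n-3}(X)=2r_n$.

A point of $X$ fixed by $-\tau$, with $\tau\in\Sym$, has $S=0$. It therefore
lies over one of two points of $E$. For generic $x$, each of the two parts of
the fixed set is a smooth complete intersection of degrees $2,4$, with the
Euler characteristic computed in Lemma~\ref{lem:trace}. So the trace of
$z\mapsto-z$ on $H^-_{n-3}(X)$ is $\pm2(\lfloor n/2\rfloor-1)$. This gives
\eqref{eq:order}.

\emph{Moments.} Applied to $f_n$ as a distribution, the differential operator
leaves a distribution with finite support. After multiplication by a
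polynomial it annihilates $f_n$. Pairing with $x^r$ gives a recurrence.

Suppose that $A(r)\mu_{r+1}=B(r)\mu_r$ for large $r$, with polynomials $A$ and
$B$ not both zero. After multiplying both by a polynomial, we may assume this
for all $r\ge0$. Since $\mu_{r+1}/\mu_r\to J_n^+$, the two polynomials have a
common degree $j$, and $B(r)/A(r)\to J_n^+$.

Put $\vartheta f=-(xf)'$. The compactly supported distribution
$A(\vartheta)(xf_n)-B(\vartheta)f_n$ annihilates every polynomial, and so is
zero. This is a differential equation whose leading coefficient is a non-zero
multiple of $x^j(x-J_n^+)$. It forces $f_n$ to be analytic on $(0,J_n^+)$,
contrary to Theorem~\ref{thm:JB}(ii).
\end{proof}

\section{Discussion and open problems}\label{sec:open}

For any given $n$, the critical values and singular terms above require only
the solution of $O(n^2)$ quintics with rational coefficients. Some features of
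the general case cannot be seen for $n\le5$. The fractional power at the origin
first appears at $n=6$, the polynomial periods at $n=10$, and arcs with two
stationary points not before $n=11$. Two questions are not settled here.

\begin{openproblem}[Arithmetic coincidences]
Theorems~\ref{thm:stat} and~\ref{thm:JB} cover double zeros of $G$, but we do
not know whether one occurs for rational weights. Nor have we excluded, for
$0<c<J_n^\circ$, that inequivalent stationary points share the level $c$ and
that their terms in Theorem~\ref{thm:JB}(i) cancel. Decide whether either
coincidence ever happens.
\end{openproblem}

\begin{openproblem}[Minimal order]
Theorem~\ref{thm:rank} is exact, whereas \eqref{eq:order} is only an upper
bound. Determine the least order of an equation for $f_n$.
\end{openproblem}

\end{document}
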